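# EXPONENTIAL EXAMPLES FOR GREEDY VERSIONS OF THE DUAL FOREST ITERATION METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper constructs stochastic transportation problems with $n$ sources and $n$ destinations on which greedy versions of Qi's dual forest iteration method solve exponentially many one-dimensional equations while pivoting at most five times. The demands are piecewise uniform, the data have polynomial size, and the method starts from its usual initial solution. In the first family the available arcs form a tree, and the greatest improvement rule takes more than $2^{n/4}$ steps. In the second the only cycles are disjoint 4-cycles. There the most negative flow rule, the greatest improvement rule and every mixture of the two take more than $2^{n/7}$ steps. The cycles are needed: on acyclic networks with rational, piecewise linear distribution functions, the most negative flow rule is polynomial under nondegeneracy and strict monotonicity assumptions.

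## 1. INTRODUCTION

The dual forest iteration method for the stochastic transportation problem (STP) is due to Qi [12], who also gave a primal method [13]. Each step removes an arc with negative flow from a forest, using operations called pivoting, splitting and connecting. The choice of the arc is left open. Qi proved that the method is finite and that a step requires at most two one-dimensional monotone equations.

The method was proposed as a first step towards a polynomial algorithm. The evidence came from the deterministic transportation problem (TP), which has a polynomial dual simplex algorithm [9] and a dual polyhedron of small diameter [2]. Strongly polynomial dual simplex rules have since been found [11], and convex cost flows have been treated by scaling [8,14]. We know of no published bound for the dual forest method itself beyond finiteness.

Some bad behavior is to be expected from the deterministic case. Exponential examples are known for primal and dual network simplex methods [5,15,16], and for the greatest improvement rule in general linear programming [10]. They are long sequences of pivots on polyhedra with exponentially many vertices. Disser and Mosis [4] have recently transferred simplex examples to Wolfe's method and to nonnegative least squares. Other exponential bounds for active-set methods concern nearest point problems [3] and convex maximization [1]. None of these results applies to a network on which the TP is trivial.

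It is therefore natural to ask whether the two operations that distinguish the method from the dual simplex method, splitting and connecting, are harmless. We show that they are not.

* On a **tree** network, the greatest improvement rule can take more than $2^{n/4}$ steps. So can every rule that comes within a prescribed factor of the greatest improvement (Theorem 5.1).
* On a network whose only cycles are **disjoint 4-cycles**, there is a run of more than $2^{n/7}$ steps in which the chosen arc always has both the most negative flow and the greatest improvement (Theorem 6.1). The most negative flow is the choice made throughout the numerical example of [12].
* On an **acyclic** network, under Assumption 2.1, the most negative flow rule halves the largest infeasibility within $16(m+n)^3$ steps (Corollary 7.1). The second result therefore cannot be extended to trees.

A balanced TP on a tree has only one basis. On the second network each cycle has two dual feasible bases, so the dual simplex method for a balanced TP pivots at most once per cycle, whatever the rule. Our runs contain one and five pivots, respectively. Their length thus owes nothing to long edge paths in the dual polyhedron.

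Several ideas are borrowed. Making a short cut look unprofitable goes back to Jeroslow [10], and doubling a run by a chain of small blocks to Zadeh [15]. Binary counters are a standard device; see [6]. The argument by level sets in Section 7 is in the spirit of [7].

Section 2 recalls the method. Section 3 introduces a convenient class of problems, and Section 4 deals with the initial steps. The two constructions are given in Sections 5 and 6, and the upper bound in Section 7. Section 8 contains a numerical example and Section 9 some remarks.

## 2. THE DUAL FOREST ITERATION METHOD

The STP is

$$\min\Big\{\sum_{i,j}c_{ij}x_{ij}+\sum_{j=1}^n\varphi_j(w_j)\ :\ \sum_{j=1}^{n+1}x_{ij}=a_i,\ \ \sum_{i=1}^m x_{ij}=w_j,\ \ x\ge0\Big\}.$$

Here $n+1$ is a dummy destination with zero costs, $\varphi_j'=-q_j^++(q_j^++q_j^-)F_j$, and $F_j$ is the distribution function of the $j$-th demand. As in [12], some arcs may be unavailable. The *network* is the bipartite graph of available arcs, without the dummy arcs. The dual constraints are

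$$u_i+v_j\le c_{ij},\qquad v_{n+1}=0,\qquad -v_j=\varphi_j'(w_j)\quad(j\le n).$$

**Assumption 2.1.** Each $F_j$ is continuous, and is strictly increasing on an interval containing all values of $w_j$ met in the run. No pivot is degenerate. ▪

The second part is the nondegeneracy assumption of [12]. Both of our constructions satisfy Assumption 2.1.

Call $v_j$ the *price* of destination $j$ and $-u_i$ the price of source $i$. The dual objective is a sum of concave functions of single prices. We call their derivatives *forces*. The force of destination $j$ is $w_j$, a continuous decreasing function of $v_j$, and the force of source $i$ is $-a_i$. The force of a set is the sum of the forces of its members.

A basic dual forest solution consists of feasible prices and a forest of tight arcs. Every tree that does not contain the dummy node is called *free*, and must be *balanced*, i.e., have force zero. The forest then determines the flows $x$. An arc with flow $-\delta<0$ is *negative*, and $\delta$ is its *violation*. The initial solution of [12, Section 8] has $u=0$ and $v_j=\min_i c_{ij}$. Its forest consists of all dummy arcs and a cheapest arc into each destination.

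A step [12, Sections 4–7] deletes a negative arc and so divides a tree into two *parts*. Each part that does not contain the dummy node makes a *move*, the part containing the destination of the arc going first. In a move, all prices of the part change at the same rate in the direction of its force.

* If an arc to a balanced free tree becomes tight, that tree joins the moving set (*connecting*). Ties are allowed here.
* If the force reaches zero, the move ends (*splitting*). This requires one monotone equation.
* If an arc to the tree of the dummy node, or to the part that has yet to move, becomes tight, that arc enters and the move ends (*pivoting*).

The *gain* of a negative arc is the increase in the dual objective that results from choosing it. It is the integral of the absolute force along the moves.

Suppose that part $i$, moved alone with all constraints ignored, would be balanced after a distance $d_i$. Let $\Gamma_i$ be the integral of its absolute force over this distance. Put $d_i=\Gamma_i=0$ if the part contains the dummy node.

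**Lemma 2.1.** *An arc with violation $\delta$ has gain at most $\Gamma_1+\Gamma_2\le\delta(d_1+d_2)$. The gain equals $\Gamma_1+\Gamma_2$ if no arc enters the forest.* ▪

**Proof.** The step translates each part and each other tree rigidly. The other free trees are balanced, so their contributions to the objective cannot increase. The contribution of a moving part is concave, has initial slope $\delta$, and can increase by at most $\Gamma_i$. If no arc enters, it increases by exactly that amount. ▪

**Definition 2.1.** A rule for choosing the negative arc is *$R$-greedy* if the chosen gain is always at least $1/R$ times the largest gain. A rule is *undominated* if it never chooses an arc when another has both a larger violation and a larger gain. ▪

The greatest improvement rule is 1-greedy. It is also undominated, as are the most negative flow rule and any rule that switches between the two, at random or otherwise.

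## 3. LINK SYSTEMS

**Definition 3.1.** A *link system* consists of $n$ *sites* and a set of ordered pairs of sites, called *links*, with no directed cycle. Site $s$ has a *height* $y_s$ and a force $g_s(y_s)$. The function $g_s$ is continuous, piecewise linear and strictly decreasing, and vanishes at the *rest height* $\rho_s$. A link $(s,t)$ imposes a constraint

$$y_s\le y_t+\ell_{st}.$$

We require $\rho$ to satisfy all these constraints strictly. A *floor* is a vector $y^0<\rho$ that also satisfies them strictly. ▪

A link system with a floor defines an STP with $m=n$. Each site $s$ becomes a source and a destination, with $c_{ss}=0$. Each link $(s,t)$ becomes an arc from source $t$ to destination $s$, with cost $y^0_t+\ell_{st}-y^0_s>0$.

Let $L=\sum|\ell_{st}|$, and choose $Q>L+\max_{s,t}|\rho_t-y_s^0|$. All penalties $q_s^\pm$ equal $Q$, and all supplies equal a number

$$a>\sum_s\max_{|v|\le Q}|g_s(y_s^0+v)|.$$

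The demand distributions are defined by

$$F_s\big(a+g_s(y_s^0+v)\big)=\frac{Q-v}{2Q},\qquad |v|\le Q. \tag{3.1}$$

They are piecewise uniform on intervals of positive numbers.

**Lemma 3.1.** *In every run from the initial solution, all arcs $(s,s)$ stay in the forest. Source $s$ and destination $s$ have a common price $y_s-y_s^0$ and total force $g_s(y_s)$. Initially $y=y^0$, and each site is tied to the dummy node by its own dummy arc.* ▪

**Proof.** The arc $(s,s)$ is the only cheapest arc into $s$, which gives the initial solution. By (3.1), $w_s=a+g_s(y_s)$ while the price is in $(-Q,Q)$. Prices are nonnegative, and a rising set contains a site below its rest height, so the prices stay in this range. Cutting the forest at $(s,s)$ shows that the flow in this arc is $a$ plus or minus a sum of forces of distinct sites. It is therefore positive, and the arc is never chosen. ▪

We can thus work with sites and links alone. In a free tree, the flow in a link $(s,t)$ is the force of the part containing $s$, and also minus the force of the part containing $t$. A site is *at rest* if it is a free tree by itself.

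## 4. THE INITIAL STEPS

Let $o$ be a site for which there is no link $(o,t)$, and let $\beta<\rho_o$. Define

$$y_o^*=\beta,\qquad y_s^*=\min\Big\{\rho_s,\ \min_{(s,t)}(y_t^*+\ell_{st})\Big\}\quad(s\ne o).$$

Suppose that each minimum is attained by only one term. Let $T$ be the set of sites with $y_s^*<\rho_s$.

**Lemma 4.1.** *Given $R\ge1$, one can choose a floor with $y_o^0=\beta$, and add one linear piece to each other force, so that the following hold.*

*(a) In each of the first $n-1$ steps, one arc has violation and gain more than $R$ times those of every other negative arc. Choosing these arcs leads to the heights $y^*$, with $|T|-1$ pivots.*

*(b) The set $T$ is then a tree tied to the dummy node at $o$, and all other sites are at rest. The dummy arc at $o$ is the only negative arc.*

*(c) The added pieces, and the floors of the sites other than $o$, play no further role.*

*The new data have size polynomial in the old data and $\log R$.* ▪

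**Proof.** Number the sites $s_1=o,s_2,\dots,s_n$ so that $t$ precedes $s$ for each link $(s,t)$. Put $b=\min\{\beta,\min_s\rho_s\}-L-1$. Choose the floors of $s_2,\dots,s_n$ in turn, at most $b-1$ and low enough to satisfy the links strictly. For $i\ge2$ add $\Lambda^{n+1-i}(b-y)^+$ to the force of $s_i$, where $\Lambda\ge 1$ is to be chosen.

Suppose that the dummy arcs of $s_2,\dots,s_{i-1}$ have been removed and that these sites have reached their heights $y^*$. If the dummy arc of $s_i$ is chosen, then $s_i$ rises to $y^*_{s_i}$. It either comes to rest or meets a site $t$. In the latter case $t\in T$, since $\rho$ satisfies the links strictly, and we have a nondegenerate pivot. The links that enter in this way have positive flow, because all sites of $T$ have positive force.

The violation and gain of this choice are at least $\Lambda^{n+1-i}/2$. By Lemma 2.1 there is a number $C$ of polynomial size, independent of $\Lambda$, such that the violation and gain are at most $C\Lambda^{n+1-j}$ for the dummy arc of $s_j$, $j>i$, and at most $C$ for that of $o$. Taking $\Lambda>2RC$ proves (a) and (b).

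Finally, $y^*>b$. A falling or balanced tree contains a site at or above its rest height, and so lies entirely above $b$. This proves (c). ▪

## 5. CASE I, A TREE

Fix integers $K,R\ge1$, and put $n=4K$ and $W=100Rn^4$. *Level* $k$, for $1\le k\le K$, consists of a *hub* $h_k$, a *spring* $p_k$ and two *anchors* $e_k,e_k'$. The links, all with $\ell=0$, are

* the *spine links* $(h_k,h_{k-1})$, for $k\ge2$;
* the *drive links* $(h_k,p_k)$;
* the *anchor links* $(e_k,p_k)$ and $(e_k',p_k)$.

The network is a tree, and all sites of a free tree have the same height. Each force has the form $\kappa(\rho-y)$, as given in Table 1.

Table 1

| site | $\rho$ | $\kappa$ for $y\le\rho$ | $\kappa$ for $y\ge\rho$ |
|---|---|---|---|
| $p_k$ | $k$ | $W^{3k-1}$ | $W^{3k-1}$ |
| $h_k$ | $1-2k$ | $W^{3k}$ | $W^{3k-2}$ |
| $e_k,e'_k$ | $-2k$ | $1$ | $W^{12k}$ |

All balance heights lie in $[-2K,K]$, an interval of length less than $n$. Within this interval, a set of sites whose current coefficients are at most $\kappa$ has absolute force at most $n^2\kappa$.

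A level is *loaded* if its four sites form a free tree. A loaded level is far from optimal. However, removing one anchor gains very little, because the other takes over its load.

**Lemma 5.1.** *The only negative links of a loaded level $j$ are its anchor links. Their gains lie between $W^{-6j}/32$ and $3W^{-6j}$.* ▪

**Proof.** On $[-2j,-2j+\frac12]$ the force $\lambda$ of $\{h_j,p_j\}$ lies between $W^{3j}/2$ and $2W^{3j}$. The level is therefore balanced at $-2j+\eta$, where $\eta=\lambda/(2W^{12j})\le W^{-9j}$. The flow in the drive link is the force of $h_j$, which is positive. Each anchor link has violation $\lambda/2$.

The return of one anchor to rest gains $W^{12j}\eta^2/2\ge W^{-6j}/32$. The other three sites are balanced within $2W^{-9j}$ of $-2j$. Lemma 2.1 gives the upper bound. ▪

**Lemma 5.2.** *Suppose that every level is loaded or at rest, and that $k$ is the lowest loaded level. Then an $R$-greedy rule takes $k+2$ steps, without pivoting, after which level $k$ is at rest and all lower levels are loaded. The higher levels do not move.* ▪

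**Proof.** *First step.* By Lemma 5.1, and since $W^6>96R$, an anchor link of level $k$ is chosen. The anchor comes to rest.

*Second step.* The other anchor link is now the only negative link of level $k$. If it is chosen, that anchor comes to rest and $\{h_k,p_k\}$ rises. At heights up to $k-\frac12$, the force of $p_k$ is at least $W^{3k-1}/2$, while the opposing forces total at most $n^2W^{3k-2}$. The moving set therefore collects $h_{k-1},\dots,h_1$ and then $p_1,\dots,p_{k-1}$, and stops in $(k-\frac12,k)$. The gain exceeds 1, so by Lemma 5.1 this choice is forced.

*Third step.* Every site of the new tree except $p_k$ has negative force. Its only negative link is therefore $(h_k,p_k)$. If this link is chosen, $p_k$ comes to rest and the other part falls. At heights down to $\frac32-2k$, the force of $h_k$ is at most $-W^{3k-2}/2$, while the opposing forces total at most $n^2W^{3k-3}$. The part collects all anchors of the lower levels and stops in $[1-2k,\frac32-2k)$. It does not meet $h_{k+1}$, whose height is at most $-1-2k$. Again the gain exceeds 1 and the choice is forced. If $k=1$ we are done.

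*Remaining steps.* Let $D_j$ be the tree formed by levels $1,\dots,j$. For $j=k-1,\dots,1$ in turn we have the following position. The tree $D_j$ is joined by the link $(h_{j+1},h_j)$ either to $h_k$ alone, if $j=k-1$, or to the whole of level $j+1$. The height is at most $-2j-\frac12$. The levels strictly between $j+1$ and $k$ are loaded.

At heights up to $-2j$ the force of $D_j$ is at least $W^{3j}$. Hence $(h_{j+1},h_j)$ is negative, with gain at least $W^{3j}/2$. We compare it with the other links.

* A link within $D_j$ cuts off a subset of $D_j\setminus\{h_j\}$, where all current coefficients are at most $W^{3j-1}$. If the link is negative, its gain is at most $2n^3W^{3j-1}$ by Lemma 2.1.
* If level $j+1$ belongs to the tree, its drive link has positive flow. The load on its anchors is at most $n^2W^{3j+3}$, and one anchor balances this load within $n^2W^{-9j-9}$ of its rest height. The gain of either anchor link is thus less than 1.
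* The loaded levels are covered by Lemma 5.1.

Since $W>4Rn^3$, the link $(h_{j+1},h_j)$ is chosen. The part containing $h_{j+1}$ falls slightly, so that either $h_k$ comes to rest or level $j+1$ becomes loaded. The tree $D_j$ rises and is stopped by the anchors of level $j$ in $(-2j,-2j+\frac12)$. This is the position for $j-1$ or, if $j=1$, the loaded level 1. ▪

**Theorem 5.1.** *For all integers $K,R\ge1$ there is an STP with $m=n=4K$, whose network is a tree, on which every $R$-greedy rule takes $2^{K+1}+n-3$ steps from the initial solution. One step is a pivot, and every other step solves at least one monotone equation. Each demand is piecewise uniform with at most three pieces, and the data have size polynomial in $n$ and $\log R$.* ▪

**Proof.** Let $N_k$ be the number of steps that bring levels $1,\dots,k$ to rest when only level $k$ among them is loaded. By Lemma 5.2,

$$N_k=k+2+\sum_{j<k}N_j,$$

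so that $N_k=2^{k+1}-1$.

Apply Lemma 4.1 with $o=p_K$ and $\beta=\frac12-2K$. Then $T=\{p_K,h_K\}$. After $n-1$ steps the dummy arc of $p_K$ is removed, with the same result as the second step in Lemma 5.2. The site $p_K$ never returns to its floor. The total is $(n-1)+(N_K-1)$. ▪

## 6. CASE II, A CHAIN OF CYCLES

In Section 5 the violations grow quickly with the level, so the most negative flow rule would not follow that run. We now keep the working forces of all levels comparable and let the distances grow instead. A spring will wind the two springs of the level below, one after the other, and wait while each runs down.

Fix $K\ge2$, and put $n=7K$, $W=10^4n$ and

$$H_k=W^k,\qquad \varepsilon_k=W^{-k},\qquad \omega_k=8K+k,\qquad \mu_k=6K-k.$$

Level $k$ consists of a hub $h_k$, two springs $p_k,p_k'$, and a first and a second anchor for each spring. On level $k$ we use the coordinate $z=\sigma_ky$, where $\sigma_k=(-1)^{K-k+1}$. The links are as follows.

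* *Drive links*: $z(p)\le z(h_k)$ for each spring $p$ of level $k$.
* *Anchor links*: $z(p)\le z(e)$ for each anchor $e$ of $p$.
* *Push links*, for $k\ge2$:

$$z(p_{k-1})\le H_k-1-z(h_k),\qquad z(p'_{k-1})\le \tfrac12H_k-1-z(h_k).$$

Since the signs alternate, these are constraints of the form in Definition 3.1. Each has exactly one spring as an end and bounds its coordinate from above, so there is no directed cycle. The only cycles of the network are the 4-cycles $h_k,p_{k-1},h_{k-1},p'_{k-1}$. They are disjoint, because a hub that lies on two of them is a source in one and a destination in the other.

We write the forces as $g(y)=-\sigma_kP(\sigma_ky)$. The increasing function $P$ is the *pull* of the site towards smaller $z$. Let

$$P(z)=P^0(z)+\theta(z-z^0),\qquad \theta=W^{-3K-1},$$

where the *nominal* pull $P^0$ and the rest point $z^0$ are given in Table 2. The rest points satisfy all links strictly.

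Table 2

| site | $P^0(z)$ | $z^0$ |
|---|---|---|
| spring | $0$ for $z\le0$; linear between $(0,0)$, $(\varepsilon_k,\mu_k)$, $(2\varepsilon_k,\omega_k-1)$, $(H_k,\omega_k-1)$; slope 1 beyond $H_k$ | $0$ |
| hub | $\min\{1,\ -\mu_k+(\mu_k+1)(z-\varepsilon_k)/\varepsilon_k\}$ | the zero of $P^0$, in $(\varepsilon_k,2\varepsilon_k)$ |
| first anchor | $-\mu_k(\frac12H_k+\varepsilon_k-z)^+/\varepsilon_k$ | $H_k-1$ |
| second anchor | $-(\omega_k-\mu_k)(\frac12H_k+\varepsilon_k-z)^+/\varepsilon_k$ | $H_k-1$ |

The pull of a set, measured at level $k$, is the sum of its pulls with sign $(-1)^{j-k}$ on level $j$. In a free tree, the flow in a link is minus the pull of the part containing the spring of that link, measured at the level of the spring.

**Definition 6.1.** Let $p$ be a spring of level $k$. Sites of level 0 are to be omitted.

* The *wound set* of $p$ is the tree on $p$, its anchors, $h_k$, $p_{k-1}$ and $p'_{k-1}$, placed at $z(p)=H_k+1$. Its nominal pull is $\omega_k+1$.
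* A *waiting tree* of level $k$ is of one of two kinds. The first consists of $p$, its anchors, $h_k$ and $p'_{k-1}$, at $z(p)=\frac12H_k$. The second consists of $p$ and $h_k$, at $z(p)=\varepsilon_k$.
* A *pushing tree* of level $k\ge2$ is a wound set of level $k-1$, joined by a push link to the sites and links of a waiting tree of level $k$. The wound set determines the position. The wound spring is $p_{k-1}$ for the first kind and $p'_{k-1}$ for the second. ▪

Waiting and pushing trees are nominally balanced, the latter because $\omega_k=\omega_{k-1}+1$.

We first bound the effect of $\theta$. All coordinates used below satisfy $|z|\le2H_K$, so the $\theta$-terms change the pull of any set by at most $\tau=3n\theta H_K$. At the balance point of each tree of the run with more than one site, the nominal pull changes at rate at least 1. The true balance point is therefore within $\tau$ of the nominal one. All forces vary in the same direction when a tree is translated, so the flows are within $2\tau$ of their nominal values. Each $\Gamma_i$ is within $5H_K\tau$ of its nominal value. Since

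$$10H_K\tau<\varepsilon_K/100,$$

these errors affect none of the comparisons below, and we quote nominal values from now on. In particular, a link that cuts off a single site of nominal pull zero has violation and gain less than $\varepsilon_K/100$, if it is negative at all. We call such a link *idle*.

**Lemma 6.1.** *In a waiting tree of level $k$, all violations are at most $\mu_k$ and all gains are at most $14K\varepsilon_k$. Let the leading link be the first anchor link for the first kind, and the drive link for the second. It has violation $\mu_k$. If no arc enters when it is chosen, then its gain is at least $2K\varepsilon_k$, and it exceeds every other negative link of the tree in both violation and gain.* ▪

**Proof.** For the first kind, the drive link has flow 1 and the push link is idle. The anchor links have violations $\mu_k$ and $\omega_k-\mu_k$, whose ratio $r$ lies in $[\frac54,3]$. If the first anchor is removed, it contributes $\mu_k\varepsilon_k/2$ to $\Gamma_1+\Gamma_2$. The other part moves by $r\varepsilon_k$ and contributes $r\mu_k\varepsilon_k/2$. The sum is $r\omega_k\varepsilon_k/2$. The same calculation for the second anchor gives $\omega_k\varepsilon_k/(2r)$.

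For the second kind there is only one link, and $\mu_k\varepsilon_k/2\le\Gamma_1+\Gamma_2\le\mu_k\varepsilon_k$. Lemma 2.1 completes the proof. ▪

**Lemma 6.2.** *In a pushing tree of level $k$, the push link to the wound spring has violation $\omega_k$. Suppose that, when it is chosen, the part containing $p$ moves to its waiting position without meeting anything. Then its gain exceeds 1, and it exceeds every other negative link of the tree in both violation and gain.* ▪

**Proof.** The drive link of $p$ has violation $\omega_k-1$. The drive link of the wound spring has flow 1, and the remaining links are idle.

Let $D=\frac12H_k-H_{k-1}-2$. Then $z(p)$ is $\frac12H_k+D$ for the first kind and $D$ for the second. Choosing the push link therefore gains at least $\omega_k(D-1)$.

If the drive link of $p$ is cut instead, the part containing $p$ is balanced within distance $D+1$. The other part is balanced within distance $H_{k-1}$, because its pull has changed sign by the time the wound spring is at $\frac12H_{k-1}$. By Lemma 2.1, the gain is at most

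$$(\omega_k-1)(D+1+H_{k-1}).$$

This is less than $\omega_k(D-1)-1$, since $D\ge H_k/4>\omega_k(H_{k-1}+2)$. ▪

**Lemma 6.3.** *Suppose that a step releases the wound set of a spring $p$ of level $k$. Suppose also that, once the other part has made its move, every site outside this set is at rest or lies in a waiting tree of level above $k$. Then an undominated rule takes $2^{k+2}-5$ further steps, after which the sites of the wound set are at rest and everything else is as before. No pivot occurs, and each of these steps chooses the arc that is strictly best in both violation and gain.* ▪

**Proof.** We use induction on $k$. Three observations about the motions described below show that no links enter other than those named.

* Hubs always have $z>0$, so a spring with $z\le0$ meets neither its hub nor its resting anchors.
* A released anchor moves away from its spring.
* When a push link is removed, both its ends move to smaller $z$. The link stays slack until that hub is wound again.

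In particular, the two parts of a step never meet, and the order of their moves does not matter. Let $k\ge2$.

(i) The wound set moves towards smaller $z(p)$, so $z(p_{k-1})$ increases from $-2$. The spring $p_{k-1}$ collects its hub and its anchors, and $h_{k-1}$ collects the springs of level $k-2$. The net pull is at least $\omega_k-\omega_{k-1}=1$ until $z(p_{k-1})=H_{k-1}$, and vanishes at $H_{k-1}+1$. During this move $z(p)>\frac12H_k+1$, so the anchors of $p$ have no nominal pull and $z(p'_{k-1})<0$. The move ends in a pushing tree of the first kind.

(ii) Waiting trees have violations below $6K$ and gains below 1. By Lemma 6.2, the push link to $p_{k-1}$ is chosen. This leaves a waiting tree of level $k$, in which $z(p'_{k-1})=-1$, and releases the wound set of $p_{k-1}$. By induction, that set is at rest after $2^{k+1}-5$ further steps.

(iii) The waiting tree of level $k$ is now the lowest one. We have $\mu_k\ge\mu_j+1$ and $2K\varepsilon_k>15K\varepsilon_j$ for $j>k$. By Lemma 6.1, its first anchor link is chosen. The anchor comes to rest, and $z(p)$ decreases by at most $3\varepsilon_k$.

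(iv) The second anchor link now has violation $\omega_k$. The drive link has flow 1 and the push link is idle. Removing the anchor link lets $p$ move at least $\frac12$ with pull $\omega_k$, so its gain exceeds 1 and it is chosen. The anchor comes to rest. The spring $p'_{k-1}$ is wound exactly as in (i), while $z(p)$ stays above 1. The move ends in a pushing tree of the second kind.

(v) As in (ii), the push link is chosen. This leaves a waiting tree of the second kind. By induction, the wound set of $p'_{k-1}$ is at rest after $2^{k+1}-5$ further steps.

(vi) As in (iii), the drive link of $p$ is chosen, and $p$ and $h_k$ come to rest.

The number of steps is $5+2(2^{k+1}-5)=2^{k+2}-5$.

If $k=1$ there is nothing to push. The moves in (i) and (iv) then end directly in the two waiting trees, and only the three steps (iii), (iv) and (vi) occur. This starts the induction. ▪

**Theorem 6.1.** *For every $K\ge2$ there is an STP with $m=n=7K$, whose network has no cycles other than $K-1$ disjoint 4-cycles, on which every undominated rule takes $2^{K+2}+n-5$ steps from the initial solution. Five steps are pivots, and every other step solves at least one monotone equation. Each demand is piecewise uniform with at most six pieces, and the data have size polynomial in $n$.* ▪

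**Proof.** Since $\sigma_K=-1$, we may apply Lemma 4.1 with $o=p_K$, $\beta=-H_K-1$ and $R=1$. The set $T$ is the wound set of $p_K$, which has six sites. Step $n$ releases it, and Lemma 6.3 applies. The coordinate $z(p_K)$ only decreases, so $p_K$ never returns to its floor. ▪

## 7. ACYCLIC NETWORKS

We now show that the cycles in Theorem 6.1 cannot be removed. The following inequality holds for every rule, and for every STP on an acyclic network, whether or not it comes from a link system.

**Theorem 7.1.** *Suppose that the network is acyclic and that Assumption 2.1 holds. Let $V$ be the sum of the violations in some basic dual forest solution of a run. Let $\delta_1,\delta_2,\dots$ be the violations of the arcs chosen from then on. Then*

$$\sum_r\delta_r^2\le(4n+2m)V^2.\quad ▪$$

**Proof.** Since the network is acyclic, we can add a constant to each price so that the resulting heights satisfy constraints of the form $y_j\le y_i$ for available arcs and $y_i\ge b_i$ for dummy arcs. All nodes of a moving set then have the same height. Write $g_s$ for the force of node $s$ as a function of its height.

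Let $\bar y$, $x$ and $f$ be the heights, flows and forest of the given solution. For a later point $y$ of the run and a number $t$, put

$$\chi_s=\mathbf 1[y_s>t]-\mathbf 1[\bar y_s>t],\qquad A(t)=\sum_{\chi_s\neq0}g_s(t)\chi_s,$$

with $\chi_{n+1}=0$. The flow equations give

$$\sum_s g_s(\bar y_s)\chi_s=\sum_{(i,j)\in f}x_{ij}(\chi_j-\chi_i).$$

The arcs of $f$ are tight at $\bar y$ and feasible at $y$, so $\chi_j-\chi_i\in\{-1,0\}$. The right side is therefore at most $V$. Since forces are nonincreasing, we obtain

$$A(t)+\sum_{\chi_s\ne0}|g_s(t)-g_s(\bar y_s)|\le V. \tag{7.1}$$

Exclude the finitely many $t$ at which a move starts, ends or connects. A set that crosses height $t$ does so in the direction of its force, and so increases $A(t)$ by its absolute force at $t$. Hence $A(t)\ge0$, and (7.1) has two consequences.

(a) The absolute forces of all moves crossing $t$ sum to at most $V$.

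(b) Each force $g_j$ stays within $V$ of $g_j(\bar y_j)$.

Let $\nu$ be the sum over the destinations of the measures $|dg_j|$, each restricted to the heights visited by $j$. It has no atoms, and by (b) its mass is at most $2nV$.

Along a move, the absolute force $\psi$ decreases from some $\delta$ to some $\delta'$. It is continuous, because the trees collected are balanced, and $|d\psi|\le d\nu$. Thus $\int\psi\,d\nu\ge(\delta^2-\delta'^2)/2$. Summing over the moves and using (a), we get

$$\sum(\delta^2-\delta'^2)\le4nV^2.$$

A move with $\delta'>0$ ends in a pivot. In an acyclic network this can only be a pivot to the tree of the dummy node, so the move ends at one of the heights $b_i$. It has positive length by nondegeneracy. Letting $t$ tend to $b_i$ in (a), we see that the values $\delta'$ of the moves arriving at $b_i$ from one side sum to at most $V$. Hence $\sum\delta'^2\le2mV^2$.

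The first move of step $r$ starts with absolute force $\delta_r$, and the theorem follows. ▪

**Corollary 7.1.** *Under the assumptions of Theorem 7.1, let $\delta$ be the largest violation at some step. Then the most negative flow rule takes at most $16(m+n)^3$ further steps with violation at least $\delta/2$. If the data are rational and the $F_j$ are piecewise linear and given by their breakpoints, the number of steps is polynomial in the size of the data.* ▪

**Proof.** A forest has at most $m+n$ arcs, so $V\le(m+n)\delta$. This gives the first assertion. In the piecewise linear case, each basic dual forest solution is determined by a linear system with coefficients of polynomial size. The logarithms of all violations are then polynomially bounded in absolute value. ▪

## 8. A NUMERICAL EXAMPLE

Table 3 shows the run of Theorem 5.1 for $K=2$, after the seven initial steps. Heights are rounded to one decimal place.

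Table 3

| step | arc removed | $p_2$ | $h_2$ | $h_1$ | $p_1$ |
|---|---|---|---|---|---|
| | | −3.5 | −3.5 | −1.0 | 1.0 |
| 8 | dummy arc of $p_2$ | 2.0 | 2.0 | 2.0 | 2.0 |
| 9 | $(h_2,p_2)$ | 2.0 | −3.0 | −3.0 | −3.0 |
| 10 | $(h_2,h_1)$ | 2.0 | −3.0 | −2.0 | −2.0 |
| 11 | $(e_1,p_1)$ | 2.0 | −3.0 | −2.0 | −2.0 |
| 12 | $(e_1',p_1)$ | 2.0 | −3.0 | 1.0 | 1.0 |
| 13 | $(h_1,p_1)$ | 2.0 | −3.0 | −1.0 | 1.0 |

Level 1 already has its optimal prices before step 8. Steps 8 and 9 connect it to level 2 and carry it away from them. Step 10 leaves it loaded, and steps 11–13 solve it again. Each further level repeats this for all the levels below it.

## 9. REMARKS

If the computation is interrupted, the dual objective gives a lower bound on the optimal value [12, Section 10]. This bound can stall for exponentially many steps. In Theorem 5.1 with $K\ge3$, there is a moment when levels $1,\dots,K-1$ are all loaded. The next $2^{K-1}-1$ steps involve only the levels up to $K-2$, and so gain at most $2n^2W^{3K-6}$ in all. The hub $h_{K-1}$ alone accounts for a gap of at least $W^{3K-3}/8$. These steps therefore close less than a fraction $1/R$ of the gap.

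Theorem 5.1 and Corollary 7.1 also separate the two rules. On the same tree instances, trying every negative arc and keeping the best result takes exponentially many steps, while taking the most negative flow takes polynomially many.

Our lower bounds concern the rules of Definition 2.1. They do not exclude a polynomial rule of another kind, and we have not obtained them for demands that are uniform on a single interval. They do show that a bound on the number of pivots gives no polynomial bound on the number of equations. The splitting steps must be controlled separately.
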